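# Incidence Networks of Logarithmic Depth Span All Linear Maps on Generic Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Features on the faces of a mesh can be stored in a homogeneous (node-node-node) or an inhomogeneous (node-edge-triangle) incidence tensor. The corresponding pool-and-broadcast layers are called H-layers and I-layers. Albooyeh, Bertolini and Ravanbakhsh proved that on the complete complex two linear I-layers span everything that H-layers span. We extend this containment to every pure simplicial complex, with more layers, and determine what I-layers span on generic sparse meshes. Take any closed triangulated manifold of fixed dimension and bounded degree with $M$ facets, and subdivide a small constant fraction of its facets at random with a fixed pattern. With high probability, $O(\log M)$ linear I-layers then span *every* linear map between face features, and this depth is optimal. H-layers of any depth miss a constant fraction of these maps. The same separation holds, with $O(\log^2N)$ I-layers and no subdivision, on almost every triangulated sphere with $N$ nodes.

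## 1 Introduction

A simplicial complex has two natural tensor encodings. In an H-tensor every axis is indexed by nodes. In an I-tensor each axis is indexed by the faces of one size. For each encoding, permutation equivariance leads to a layer that pools over some indices and broadcasts the result back.

Albooyeh et al. (2019, Theorem 4.1) compare these layers on dense, strongly symmetric data, where every set of at most $D$ nodes is a face. They show that two I-layers span all the features produced by any number of H-layers, together with some features attached to pairs of faces. As maps from face features to face features, the two models coincide there, since the symmetry of the complete complex leaves only a bounded number of equivariant maps.

Meshes and polytopes are sparse and usually have no symmetry. On such a structure, equivariance rules out no linear map. A layer still has only a constant number of operations, so one may ask how many of these maps a stack of layers reaches, and at what depth.

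We prove that on a generic mesh I-layers reach all of them, and H-layers do not. For bounded degree, the depth matches the lower bound given by counting parameters, and it can be exponentially smaller than the diameter of the mesh. No nonlinearity, bias or positional feature is used. Table 1 collects the results.

**Table 1:** Linear maps between face features. Here $d$ is the maximum degree and $p$ is the rate of subdivision.

| Structure | Span of H-layers | Span of I-layers | Number of I-layers |
|---|---|---|---|
| Complete complex (Albooyeh et al.) | bounded dimension | contains the H-span | $2$ |
| Any pure complex (Claim 1) | depends on the complex | contains the H-span | $O(d)$ per H-layer |
| Almost every triangulated sphere (Theorem 3.1) | fraction $\le 1-c$ | all maps | $O(\log^2N)$, $\Omega(\log N)$ |
| Any mesh, randomly refined (Theorem 4.1) | fraction $\le 1-cp$ | all maps | $O(dp^{-1}\log M)$, $\Omega(\log M)$ |

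## 2 Related Works

The I-layer comes from Hartford et al. (2018) and the H-layer from Maron et al. (2019). The closest result to ours is the comparison by Albooyeh et al. (2019). Its published version (Albooyeh et al., 2020) describes all equivariant linear maps on dense tensors and treats sparse data by masking, which is the model used here. Later work on complexes mostly asks which inputs a nonlinear network can distinguish (Bodnar et al., 2021; Eitan et al., 2025), including networks on the darts of a surface (De Santis et al., 2026). Those results do not determine the span of linear layers.

For graphs, the nearest analogue is controllability. The adjacency matrix and the all-ones matrix generate all matrices when the all-ones vector is cyclic (Godsil, 2012), and this holds for almost every graph (O'Rourke & Touri, 2016). We borrow the reduction to a cyclic vector. That argument uses powers of a single matrix up to the number of nodes, and it concerns dense graphs.

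Several other ingredients are classical. The involutions on flags are those of the cell-tuple structure (Brisson, 1993). Identifying a state by the bits seen along a walk is the idea of a unique input/output sequence (Sabnani & Dahbura, 1988). Breaking symmetry with repeated patches follows Richmond & Wormald (1988, 1995), and perturbing a worst-case input follows Spielman & Teng (2004). Our obstruction for H-layers is a version of the finitely supported eigenvectors of Kirkpatrick & Eggarter (1972). The new step is to show that linear pooling can carry out tests on individual flags.

## 3 Incidence Networks for Meshes

Let $X$ be a pure simplicial complex whose facets have $D$ nodes. Write $X_\alpha$ for its faces with $\alpha$ nodes and $F$ for the number of nonempty faces. The *degree* of a face is the number of facets containing it, and $d$ denotes the largest degree of a node.

**Definition 1 (Mesh).** A mesh of order $D\ge3$ is a connected closed combinatorial manifold of dimension $D-1$.

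Triangulated closed surfaces have order three, and boundaries of simplicial $D$-polytopes have order $D$. All implicit constants depend only on $D$.

### 3.1 Pool & Broadcast Operators

**I-layer.** The entries of the I-tensor are indexed by *flags*, the chains containing one face of each size. We write the flag $\{v_1\}\subset\{v_1,v_2\}\subset\cdots$ as $(v_1,\dots,v_D)$. For $P\subseteq[D]=\{1,\dots,D\}$, sum-pooling over the axes in $P$ and broadcasting back gives the symmetric operator
$$(S_Py)(f)=\sum_{g}y(g),$$
where $g$ runs over the flags that have the same face of size $\alpha$ as $f$ for every $\alpha\notin P$. An I-layer applies a linear combination of the $S_P$ between each pair of channels.

Let $\mathcal A_\ell$ be the span of the products of $\ell$ such operators. Since $S_\emptyset=1$, these spaces increase with $\ell$. A stack of $\ell$ linear I-layers realizes any element of $\mathcal A_\ell$, using one channel per product.

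Let $B_\alpha$ broadcast a feature on $X_\alpha$ to the flags. We say that $\ell$ I-layers *span* a map $T:\mathbb R^{X_\alpha}\to\mathbb R^{X_\beta}$ if $B_\beta T=AB_\alpha$ for some $A\in\mathcal A_\ell$.

**H-layer.** A strongly symmetric H-tensor holds one feature per face. Let $W_{i\alpha}$ be the inclusion matrix between $X_i$ and $X_\alpha$, where $X_0=\{\emptyset\}$. Pooling from size $\alpha$ to size $i$ and broadcasting to size $\beta$ is the operator
$$W_{i\beta}^\top W_{i\alpha},\qquad 0\le i\le\min(\alpha,\beta).\tag{1}$$
The *H-span* is the algebra of $F\times F$ matrices generated by these operators. It contains everything computed by any number of linear H-layers.

**Claim 1.** *On every pure complex, each operator (1) is spanned by $O(d)$ I-layers. Two I-layers suffice if faces of equal size have equal degree.*

On the complete complex H-layers are closed under composition, so Claim 1 includes the containment proved by Albooyeh et al. See Appendix A.1 for the proof.

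### 3.2 How much does each model span?

Let $\mathcal T_N$ be the set of simplicial triangulations of the 2-sphere with $N$ nodes, up to isomorphism.

**Theorem 3.1** (I-layers and H-layers on triangulated spheres). *There is a constant $c>0$ such that, for a fraction $1-o(1)$ of the meshes in $\mathcal T_N$:*

*(a) $O(\log^2N)$ I-layers span every linear map between node, edge and triangle features;*

*(b) the H-span has dimension at most $(1-c)F^2$;*

*(c) at least $\frac23\log_2N$ I-layers are needed to span every map.*

*Proof sketch.* Contract every copy of a fixed patch to a triangle. Under a suitable weighting of all triangulations, the original mesh is a random refinement of its contraction, and Theorem 4.1 below applies. Restricting to $N$ nodes costs only a polynomial factor in probability. The full proof is in Appendix A.3.

## 4 Higher Order Meshes

### 4.1 Random Refinement

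Both kinds of layer commute with the automorphisms of a mesh, so some genericity is necessary. We obtain it by perturbing an arbitrary mesh.

A *patch* is the boundary of a simplicial $D$-polytope with one facet removed. The nodes of that facet are its *corners*. A patch can replace any facet of a mesh without changing the manifold or the other facets. A *placement* is one of the $D!$ ways to match the corners with the nodes of the facet.

**Definition 2 (Random refinement).** Fix a patch $\Gamma$. A $p$-random refinement of a mesh $X^\circ$ chooses a random set of facets and replaces each by $\Gamma$, with independent uniform placements. Each facet must be chosen with probability at least $p$, conditionally on which other facets are chosen.

Choosing facets independently with probability $p$ is the simplest example.

### 4.2 Expressiveness

**Theorem 4.1** (I-layers and H-layers on meshes of any order). *For every $D\ge3$ there are a patch $\Gamma$ and constants $C,c>0$ with the following property. Let $X^\circ$ be any mesh of order $D$ with $M$ facets and maximum degree $d$. Let $0<p\le1$ and $0<\delta<1$ satisfy*
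$$m:=\lceil Cp^{-1}\log(M/\delta)\rceil\le M.$$
*With probability at least $1-\delta$, the following hold on a $p$-random refinement $X$ of $X^\circ$:*

*(a) $O(dm)$ I-layers span every linear map $\mathbb R^{X_\alpha}\to\mathbb R^{X_\beta}$, for all $\alpha,\beta\in[D]$;*

*(b) the H-span has dimension at most $(1-cp)F^2$;*

*(c) at least $\frac2D\log_2M$ I-layers are needed to span every map.*

For fixed $d$ and $p$, taking $\delta=1/M$ shows that the optimal depth is $\Theta(\log M)$.

*Proof sketch.* Pooling over one axis moves a signal to a neighbouring flag. We show that $O(d)$ linear layers can also, in effect, test whether a flag is a designated flag of a patch. A walk of length $O(m)$ meets many patches, and their random placements produce a sequence of test results that identifies its starting point. Applying these tests to the constant feature isolates any chosen face. A single global pooling then connects any face to any other. For (b), each patch carries an alternating feature that no H-layer can move. The full proof is in Appendix A.2.

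## Conclusion

On the complete complex, I-layers and H-layers give the same maps between face features. On a generic mesh they differ by a constant fraction of all maps, and I-layers span the largest possible space. For bounded degree and a fixed refinement rate they do so at optimal depth. For uniformly random spheres we leave a gap between $\log N$ and $\log^2N$. The results concern exact expressiveness with enough channels, and they do not bound the size of the weights.

## A Proofs

Write $\mathbf 1$ for the all-ones vector on flags and $\mathbf e_f$ for the basis vector of a flag $f$. The matrix $\Lambda_\alpha=B_\alpha^\top B_\alpha$ is diagonal and counts the flags through each face. We set $B_0=\mathbf 1$.

### A.1 Proof of Claim 1

Put $C_\alpha=B_\alpha B_\alpha^\top=S_{[D]\setminus\{\alpha\}}$. Among the flags through a face of size $\alpha$, a fraction $1/\binom\alpha i$ pass through a given subface of size $i$. Hence $W_{i\alpha}=\binom\alpha iB_i^\top B_\alpha\Lambda_\alpha^{-1}$, and
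$$B_\beta W_{i\beta}^\top W_{i\alpha}=\tbinom\alpha i\tbinom\beta i\,\big(B_\beta\Lambda_\beta^{-1}B_\beta^\top\big)\,C_i\,\big(B_\alpha\Lambda_\alpha^{-2}B_\alpha^\top\big)\,B_\alpha.$$
We have $C_\alpha^k=B_\alpha\Lambda_\alpha^{k-1}B_\alpha^\top$, and $\Lambda_\alpha$ has at most $d$ distinct diagonal entries. By interpolation, the two bracketed factors are polynomials of degree at most $d$ in $C_\beta$ and $C_\alpha$. If the $\Lambda$'s are scalar, the right side is a multiple of $C_\beta C_iB_\alpha$. ∎

### A.2 Proof of Theorem 4.1

On a mesh, $S_{\{i\}}=1+r_i$ for an involution $r_i$ of the flags. For $i<D$ it exchanges $v_i$ and $v_{i+1}$. The involution $r_D$ replaces $v_D$ by the other node that completes $v_1,\dots,v_{D-1}$ to a facet. A *word* is a product of the $r_i$, and a word $w$ of length $|w|$ lies in $\mathcal A_{|w|}$.

Put $\hat w=(-1)^{|w|}w$. For $w=s_1\cdots s_k$, where each $s_j$ has odd length, telescoping gives
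$$1-\hat w=\sum_{j}\hat s_1\cdots\hat s_{j-1}(1+s_j)=\sum_j(1+s_j)\,\hat s_{j+1}\cdots\hat s_k.\tag{2}$$

The refined mesh has maximum degree $O(d)$. Call an operator *cheap* if it lies in $\mathcal A_{O(d)}$. Linear combinations, transposes and products of boundedly many cheap operators are cheap.

#### A.2.1 Hooks on surfaces

In a triangulated surface, a *hook* is a node $x$ of degree 3 whose neighbours $y,a,b$ have degrees $4,5,6$. Its *hook flag* is $(x,y,a)$.

**Lemma 1.** *Consider a mesh of order three with at least eight nodes and maximum degree $O(d)$. Let $\Pi$ be the diagonal projection onto the hook flags. Then $K_{ij}=(1+r_i)\Pi(1+r_j)$ is cheap for all $i,j$. Its expression in the $S_P$ depends only on the degree bound.*

*Proof.* **Step 1: finding the hooks.** In a surface with at least five nodes, we may delete a node of degree 3 and fill the hole with a triangle. The result is again a triangulated surface, so all its degrees are at least 3.

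Suppose $x$ has degree 3 and has neighbours $z_1,\dots,z_k$ of degrees $4,\dots,3+k$, where $1\le k\le3$. These nodes are pairwise adjacent, so we can delete $x,z_1,\dots,z_k$ in turn. A neighbour of $z_k$ other than $x$ is either an earlier $z_i$ or survives these deletions. In both cases its original degree is at least 4. Therefore
$$x\text{ is the only neighbour of }z_k\text{ of degree }3.\tag{3}$$

Let $J=B_1\Lambda_1^{-1/2}$, an isometry. Call a node operator $T$ cheap if $JTJ^\top$ is cheap. Let $E_k$ project onto the nodes of degree $k$, and let $G$ be the adjacency matrix. The operator $Q_k=JE_kJ^\top$ is a spectral projection of $S_{\{2,3\}}$, whose eigenvalues are integers of size $O(d)$. So $E_k$ is cheap. So is $E_kGE_l$, because $JE_kGE_lJ^\top=\sqrt{kl}\,Q_kr_1Q_l$.

Set $T_0=E_3$. For $k=1,2,3$, statement (3) shows that $T_{k-1}GE_{3+k}GT_{k-1}$ is diagonal, with entries in $\{0,1,2,3\}$. Let $T_k$ be the projection onto its support, which is a polynomial in it. Then $T_3$ is cheap and projects onto the hooks. Let $L$ consist of the columns of $J$ indexed by hooks. We have shown that $LL^\top$ is cheap.

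**Step 2: isolating one edge.** Let $c$ be the fourth neighbour of $y$. The triangles $xya,xyb,xab,yac,ybc$ form a disc. For a flag $uvw$ of this disc, let $Z_{uvw}$ be the matrix with one column $\mathbf e_{(u,v,w)}$ for each hook. Orient each disc so that $xya$ is positive, and put $\langle uvw\rangle=\pm Z_{uvw}$ according to the orientation of $uvw$.

Write $Y\equiv Y'$ if $Y-Y'=AL$ with $A$ cheap. This relation is preserved by left multiplication with bounded words.

The word $\rho=r_3r_2$ rotates a flag around its first node. At $y$ and $b$ it acts by
$$yxa\to yac\to ycb\to ybx\to yxa,\qquad bcy\to byx\to bxa.$$
Its cycles at $y,a,b$ have lengths $4,5,6$. Consider the cheap operator
$$U=1-\tfrac15\sum_{k=0}^4\rho^{12k}+Q_5.$$
It annihilates flags starting at $y$ or $b$. It fixes $Z_{axy}+Z_{axb}$, on which its last two terms cancel. Each column of $\sqrt6\,r_1L$ is the sum of the six flags with second node $x$. Hence $\sqrt6\,Ur_1L=Z_{axy}+Z_{axb}$, which says that
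$$\langle axy\rangle\equiv\langle axb\rangle.$$

**Step 3: propagating the relation.** The operator $\theta=\hat r_1\hat r_2\hat r_1$ sends $\langle uvw\rangle$ to $\langle wvu\rangle$. Put $Y=\langle yxa\rangle$. Applying $\theta$ to the last relation gives
$$Y\equiv\langle bxa\rangle.\tag{4}$$

Applying $\rho^6$ and $\rho^4$ to (4) gives $\langle ycb\rangle\equiv\langle bxa\rangle\equiv Y$ and $Y\equiv\langle bcy\rangle$. Thus $\theta Y\equiv\theta\langle ycb\rangle=\langle bcy\rangle\equiv Y$.

Since $\rho^5$ fixes $\theta Y=\langle axy\rangle$, we get $\rho Y=\rho^5Y\equiv Y$.

Applying $\rho^{-1}$ to (4) gives $\langle ybx\rangle\equiv\hat r_1\langle ybx\rangle$. Since $\langle ybx\rangle=\rho^{-1}Y\equiv Y$, we get $\hat r_1Y\equiv Y$.

The operators $\hat r_1,\theta,\rho$ generate all three $\hat r_i$. So $\hat r_iY\equiv Y$ for each $i$, and the same holds for $Z_{xya}=\hat r_1Y$. That is, $(1+r_i)Z_{xya}=A_iL$ with $A_i$ cheap. Finally, $\Pi=Z_{xya}Z_{xya}^\top$ gives $K_{ij}=A_iLL^\top A_j^\top$. ∎

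#### A.2.2 Marked flags in any order

For $D=3$, call a flag *marked* if it is a hook flag.

For $D\ge4$, the link of a face with $D-3$ nodes is a triangulated 2-sphere. Fix distinct integers $n_1,\dots,n_{D-2}\ge12$, to be chosen in A.2.4. Call $(v_1,\dots,v_D)$ *$j$-marked* if the link of $\{v_1,\dots,v_{D-2}\}\setminus\{v_j\}$ has $n_j$ triangles and exactly one hook, whose hook flag is $(v_j,v_{D-1},v_D)$. Call it *marked* if it is $j$-marked for every $j\le D-2$.

From now on, $\Pi$ is the diagonal projection onto the marked flags.

**Lemma 2.** *For all $i,k\in[D]$, the operator $(1+r_i)\Pi(1+r_k)$ is cheap, and $\Pi r_i\Pi=0$.*

*Proof.* We start with the second assertion. The first $D-2$ nodes of a marked flag form a face of degree 3, and $r_{D-2}$ changes this degree to 4. The moves $r_{D-1}$ and $r_D$ keep the hook but leave its hook flag. For $i\le D-3$, the move $r_i$ exchanges two links of different sizes. So no $r_i$ takes a marked flag to a marked flag.

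For $D=3$ the first assertion is Lemma 1. Let $D\ge4$, and let $\Pi_j$ project onto the $j$-marked flags.

Fixing the first $D-3$ nodes splits the flags into blocks, each consisting of the flags of a link. For $P\subseteq\{D-2,D-1,D\}$, the operator $S_P$ acts on each block as a pooling operator of that link. Lemma 1 therefore gives cheap block-diagonal operators that equal $K_{ik}$ on every link with at least eight nodes. We denote them by $K_{ik}$ too.

Let $Q$ project onto the functions that are constant on each block with $n_j$ triangles and vanish on the other blocks. It is a spectral projection of $S_{\{D-2,D-1,D\}}$, so it is cheap. On the constant vector of such a block with $h$ hooks, $QK_{11}Q$ has eigenvalue $4h/(6n_j)$. Hence the part $Q'$ of $Q$ with $h=1$ is cheap. The operator $\frac{6n_j}4K_{i1}Q'K_{1k}$ equals $K_{ik}$ on the blocks with $n_j$ triangles and one hook, and vanishes on all others.

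Let $t_j$ exchange positions $j$ and $D-1$. Conjugating by the exchange of positions $j$ and $D-2$ shows that
$$(1+s)\Pi_j(1+s')\ \text{ is cheap for }s,s'\in\{t_j,r_{D-1},r_D\}.\tag{5}$$
By (2), we may also take $s'=t_j':=r_{D-1}t_jr_{D-1}$, which exchanges positions $j$ and $D$.

If $f$ is $j$-marked, the first $D-2$ nodes of $f$, $t_jf$ and $t_j'f$ form faces of degrees $3$, $4$ and $5$. Consequently the three cross terms vanish in
$$\Pi_j(1+t_j')(1+t_k)\Pi_k=\Pi_j\Pi_k.$$
So we can multiply operators of the form (5) along any bounded sequence of indices that includes every $j$. This shows that $(1+s)\Pi(1+s')$ is cheap for all $s,s'\in\{t_1,\dots,t_{D-2},r_{D-1},r_D\}$. Since $r_{D-2}=t_{D-2}$ and $r_i=t_it_{i+1}t_i$ for $i\le D-3$, identity (2) completes the proof. ∎

#### A.2.3 Composition rule for tests

Lemma 2 does not say that $\Pi$ is cheap. The next lemma lets us use it as though it were.

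**Lemma 3.** *If $k\ge1$ and the words $w_0,\dots,w_k$ have total length $\lambda$, then*
$$(1+r_i)\,w_0\Pi w_1\Pi\cdots\Pi w_k\mathbf 1\in\mathcal A_{O(\lambda+kd)}\mathbf 1.$$

*Proof.* We claim that $\Pi w\Pi$ is a linear combination of operators $\Pi(1+r_j)v(1+r_l)\Pi$ with $|v|\le|w|$. For the empty word, Lemma 2 gives $\Pi=\frac12\Pi(1+r_1)^2\Pi$. For $|w|=1$ the operator is zero. For $w=r_jvr_l$, use induction and
$$w=(1+r_j)v(1+r_l)-v-r_jv-vr_l.$$

At the left end, $(1+r_i)\hat w_0=(1-\hat r_i\hat w_0)-(1-\hat w_0)$. By (2) this is a combination of operators $v(1+r_j)$ with $|v|\le|w_0|$. At the right end, $w_k\mathbf 1=\frac12(1+r_1)\mathbf 1$.

After these substitutions, every $\Pi$ has its own factor of the form $1+r_j$ on each side. Lemma 2 applies to each of them. ∎

#### A.2.4 The patch

*Stacking* a node on a facet means subdividing that facet at a new node. *Gluing* a cross-polytope on a facet means taking the connected sum along it. Both operations preserve the class of simplicial polytopes.

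**Core.** Take nodes $\sigma=\{v_1,\dots,v_{D-2}\}$ and $c,y,a,b$. Start from the join of the boundary of the simplex $\sigma\cup\{c\}$ with the boundary of the triangle $yab$. This is the boundary of a simplicial $D$-polytope. The link of $\sigma_j=\sigma\setminus\{v_j\}$ is the bipyramid over $yab$ with apices $v_j$ and $c$. For each $j$:

1. Stack $e_j$ on $\sigma_j\cup\{c,a,b\}$, and then $e_j'$ on $\sigma_j\cup\{c,b,e_j\}$.
2. Glue $h_j\ge1$ cross-polytopes in succession. The first goes on $\sigma_j\cup\{c,e_j,e_j'\}$. Each later one goes on the facet formed by $\sigma_j$ and the antipodes of the previous three nodes.

These facets omit $v_j$, so the link of $\sigma_k$ is unaffected for $k\ne j$. In the link of $\sigma_j$, the nodes $y,a,b$ now have degrees $4,5,6$, and $v_j$ is the only node of degree 3.

Remove the facet on which the next cross-polytope for $j=1$ would go. What remains is the *core*, and the boundary of the removed facet is its *wall*.

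**Buffer.** Glue a cross-polytope along the wall, then another on its opposite facet, and so on. Each cross-polytope, without these two opposite facets, is a *ring*. Removing the last opposite facet gives $\Gamma$. The number of rings is fixed below.

Every non-corner node outside $\sigma$ has degree bounded in terms of $D$, regardless of the $h_j$ and the number of rings. For $D\ge4$, choose the $h_j$ so that the degrees $n_j$ of the $\sigma_j$ are distinct and exceed this bound. For $D=3$, take $h_1=1$. Then, in any mesh containing $\Gamma$,
$$f_*=(v_1,\dots,v_{D-2},y,a)\text{ is the only marked flag of }\Gamma\text{ that avoids the corners.}\tag{6}$$
Indeed, for $D\ge4$ the link sizes force the first $D-2$ nodes and their order. For $D=3$ there is only one interior node of degree 3.

**Doors.** An *entrance* is a flag of the first ring whose first $D-1$ nodes lie on the wall. There are $D!$ entrances, and a walk by the moves $r_i$ can enter the core only from an entrance. Designate one as the *door*. Fix a word $q$ that leads from the door to $f_*$ through the core. Put $R=|q|$, and use $2R+3$ rings.

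The rings are invariant under all permutations of the corners. Once the chosen facets are fixed, we may therefore regard the part of $X$ outside the cores as fixed. A placement only determines how a core is attached to its wall. It makes the door a uniformly random entrance, independently for different patches.

Say that a flag $g$ *reads 1* if $qg$ is marked, and *reads 0* otherwise. The projection onto the flags reading 1 is $\Pi'=q^{-1}\Pi q$.

**Lemma 4.** *Fix the chosen facets. Core flags read 0, and an entrance reads 1 exactly when it is the door. The reading of every other flag is independent of the placements.*

*Proof.* One move changes the ring by at most one. If $g$ is in a core or in its first $R+1$ rings, then $qg$ lies in the same patch and avoids its corners. By (6), $g$ reads 1 exactly when it is the door.

From any other flag, the walk $q$ avoids all cores and so ends at a fixed flag. If that flag lies in the first $2R+2$ rings of a patch, it is unmarked by (6). Otherwise none of its nodes is equal or adjacent to a node of a core. Whether it is marked depends only on the facets containing its nodes and their neighbours, and these facets are fixed. ∎

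#### A.2.5 Proof of statement (a)

**Routes.** For each facet $\tau$ of $X^\circ$, fix a set of $m$ facets that contains $\tau$ and is connected through faces of size $D-1$. The number of chosen facets in this set dominates a binomial variable with parameters $m$ and $p$. By the Chernoff bound, with probability at least $1-Me^{-pm/8}$, each of the sets contains at least $pm/2$ chosen facets. Condition on such a choice.

Let $f$ be a flag outside the cores that lies in $\tau$ or in the patch replacing $\tau$. The non-core flags over the set fixed for $\tau$ form a connected graph of size $O(m)$ under the moves $r_i$. Here we use that a ring is connected: its dual graph is a $D$-cube without two antipodal vertices. Fix a closed walk of length $O(m)$ from $f$ through all these flags, and call it the *route* of $f$. It does not depend on the placements.

**Readings identify the start.** Let $g\ne f$ be another flag outside the cores. Start one walker at $f$ and one at $g$, and let both make the moves of the route of $f$. The moves are permutations, so the walkers never meet.

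Reveal the placement of a patch when a walker first stands at one of its entrances. The current positions and all earlier readings are determined by the placements revealed earlier, by Lemma 4.

Whenever a new placement is revealed, the two readings differ with conditional probability at least $1/D!$. There are two cases.

- If both walkers are at entrances of the same new patch, the probability is $2/D!$.
- Otherwise, a walker at a new patch reads 1 with probability $1/D!$, independently of the other reading.

At most two placements are revealed at a time, and the first walker visits entrances of at least $pm/2$ patches. So the two sequences of readings agree with probability at most $(1-1/D!)^{pm/4}$.

There are $O(M^2)$ pairs $(f,g)$. For $C$ large enough, the total failure probability so far is at most $\delta/2$. Assume from now on that the sequences differ for every pair.

**Isolating a face.** Let $f$ be a door, with route $r_{i_1},\dots,r_{i_T}$. Put $\Phi_t=\Pi'$ if the walker from $f$ reads 1 at time $t$, and $\Phi_t=1-\Pi'$ otherwise. The vector $\Pi'\mathbf 1$ is supported outside the cores, and each of its flags other than $f$ fails some test. Hence
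$$\mathbf e_f=\Phi_Tr_{i_T}\cdots\Phi_1r_{i_1}\Pi'\mathbf 1.$$
Every flag $g$ of $X$ equals $wf$ for some door $f$ and some word $w$ of length $O(m)$. Expanding the $\Phi_t$ and applying Lemma 3 gives
$$(1+r_i)\mathbf e_g\in\mathcal A_\ell\mathbf 1\quad\text{for all }g\text{ and }i,\qquad\text{where }\ell=O(dm).$$
Let $\chi_\tau$ be the indicator of the flags through a face $\tau$. For $i\ne|\tau|$ we have $\chi_\tau=\frac12(1+r_i)\chi_\tau$. So $\chi_\tau=A_\tau\mathbf 1$ for some $A_\tau\in\mathcal A_\ell$.

**Connecting two faces.** Global pooling is $S_{[D]}=\mathbf 1\mathbf 1^\top$, so
$$\chi_{\tau'}\chi_\tau^\top=A_{\tau'}S_{[D]}A_\tau^\top\in\mathcal A_{2\ell+1}.$$
For any $T:\mathbb R^{X_\alpha}\to\mathbb R^{X_\beta}$, the operator $A=B_\beta T\Lambda_\alpha^{-1}B_\alpha^\top$ is a combination of these, and $AB_\alpha=B_\beta T$. This proves (a).

#### A.2.6 Proof of statements (b) and (c)

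Take one ring in a patch. Let its antipodal pairs be $u_i,u_i'$, labelled so that the two removed facets are $\{u_1,\dots,u_D\}$ and $\{u_1',\dots,u_D'\}$. Give alternating signs $\epsilon(e)$ to the edges of the hexagon $u_1u_2'u_3u_1'u_2u_3'$. Define a feature on $X_{D-1}$ by
$$\varphi\big(e\cup\{z_4,\dots,z_D\}\big)=\epsilon(e)\,(-1)^{\#\{i:\,z_i=u_i'\}},\qquad z_i\in\{u_i,u_i'\},$$
and let $\varphi$ vanish elsewhere.

A face of size $D-2$ lies in either no face of the support or two of opposite sign. Hence $W_{D-2,D-1}\varphi=0$. For smaller $i$, the matrix $W_{i,D-1}$ is a multiple of $W_{i,D-2}W_{D-2,D-1}$, so it also annihilates $\varphi$. Similarly, a facet contains either no face of the support or two that come from consecutive edges of the hexagon. Hence $W_{D-1,D}^\top\varphi=0$.

So every operator (1) annihilates $\varphi$, except the identity on $X_{D-1}$. If there are $k$ patches, these features have disjoint supports and span a space $V$ of dimension $k$. Each element of the H-span acts on $V$ as a scalar. The H-span is closed under transposition, so it also preserves $V^\perp$. Its dimension is therefore at most $(F-k)^2+1$.

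We have $F=O(M)$, and $k\ge pM/2$ except with probability $e^{-pM/8}\le\delta/2$. This proves (b).

For (c), a spanned map $T=\Lambda_D^{-1}B_D^\top AB_D$ on facet features depends linearly on $A\in\mathcal A_\ell$. Spanning all such maps requires $2^{D\ell}\ge\dim\mathcal A_\ell\ge M^2$. ∎

### A.3 Proof of Theorem 3.1

We use two published facts about *rooted* triangulations, meaning elements of $\mathcal T_N$ with a distinguished flag.

- Their number is $\Theta(\gamma^NN^{-5/2})$, where $\gamma=256/27$ (Tutte, 1962).
- A fraction $1-o(1)$ of them have maximum degree $O(\log N)$ (Gao & Wormald, 2003).

Give a triangulation $X$ with $n$ nodes the weight $\mu(X)=\gamma^{-n}/|\mathrm{Aut}\,X|$. It has $12n-24$ flags, on which its automorphisms act freely. Hence $\mu(\mathcal T_n)=\Theta(n^{-7/2})$, and the total weight over all $n$ is finite.

**Contraction.** Let $\Gamma$ be the patch for $D=3$, and let $\nu$ be its number of interior nodes. By (6) it has no nontrivial automorphism. A *copy* of $\Gamma$ is a side of a 3-cycle that is isomorphic to $\Gamma$.

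Two 3-cycles of a simple plane graph cannot cross. So two sides are nested, have disjoint interiors, or together cover the sphere. In a large triangulation, distinct copies therefore have disjoint interiors. Replacing each copy by a triangle gives the *contraction* $X^\circ$ of $X$.

Fix a large $X^\circ$ and insert patches in some of its triangles. A 3-cycle of the result either lies in an inserted patch or belongs to $X^\circ$. By comparing sizes, the copies in the result are the inserted patches together with the copies in $X^\circ$ that were left untouched. So the triangulations with contraction $X^\circ$ correspond to the insertions that touch every copy in $X^\circ$, taken up to $\mathrm{Aut}\,X^\circ$.

The automorphism group of the result is the stabilizer of the insertion. By the orbit-stabilizer formula, $\mu$ conditioned on $X^\circ$ is obtained by giving each admissible insertion of $k$ patches weight proportional to $\gamma^{-\nu k}$.

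Under this law the placements are independent and uniform. Adding a patch preserves admissibility. So, given the other chosen triangles, each triangle is chosen with probability at least
$$p=\frac{6\gamma^{-\nu}}{1+6\gamma^{-\nu}},$$
an absolute constant. The conditional law is thus a $p$-random refinement of $X^\circ$.

**Counting the exceptions.** If $X\in\mathcal T_N$, its contraction has $\Theta(N)$ triangles, and its maximum degree is at most that of $X$. For large $N$, apply Theorem 4.1 with $\delta=N^{-6}$ to every such contraction.

The meshes in $\mathcal T_N$ for which its conclusion fails have total weight $O(N^{-6})$. Each has weight at least $\gamma^{-N}/(12N)$, so there are $O(\gamma^NN^{-5})$ of them. Since $|\mathcal T_N|=\Omega(\gamma^NN^{-7/2})$, they form a fraction $O(N^{-3/2})$.

Every other mesh in $\mathcal T_N$ satisfies (b), and on it $O(d\log N)$ I-layers span all maps. Such a mesh has no nontrivial automorphism, since an automorphism would commute with every map on node features. It therefore has $12N-24$ rootings, the largest possible number. The degree bound for rooted triangulations then shows that these meshes satisfy $d=O(\log N)$, apart from a fraction $o(1)$ of $\mathcal T_N$. This proves (a).

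Statement (c) is the dimension count of A.2.6, applied to the $2N-4\ge N$ triangles. ∎
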